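# The Minimax Error of Synchronous Private Federated Learning Under a Deadline: An Area Law for Convex Lipschitz Losses in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clients in federated learning (FL) with differential privacy (DP) differ in non-IID degree, privacy budget, data usage cost and response time. We determine, up to absolute constants, the smallest worst-case excess loss that such clients can deliver within a deadline and a reward budget. The result covers all synchronous protocols that broadcast one model per iteration and receive gradients with Gaussian noise. It assumes convex Lipschitz losses with no bound on smoothness, sampling noise no larger than privacy noise, a dimension slightly above the largest possible number of iterations, and a reward that covers eight uploads per client. The answer is given by a convex program whose value, when noise vanishes, is the area under the clients' Pareto front. An optimal protocol combines clients along this front, and training with any fixed client set can raise the error from order $\delta^2$ to order $\delta$. When the global loss is exactly the clients' weighted average and the reward is unconstrained, we obtain the optimal error up to logarithmic factors. We also prove that the restriction to one model per iteration is necessary for our lower bound.**

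***Index Terms*—Federated learning, differential privacy, client selection, stragglers, minimax error.**

## I. Introduction

A server that buys the training of a model must decide whom to recruit, how long to train and how much to pay. DP ties these decisions together. A client that answers more often must add more noise to each answer, while a slow client limits how often anyone can answer before the deadline.

Huang et al. [1] model this interaction as a Stackelberg game in which each client has four attributes: a non-IID degree, a privacy budget, a data usage cost and a response time. They bound the loss of one training algorithm and use that bound as the server's objective. Their server then picks one client set from a list of Pareto-optimal candidates. This approach leaves three issues open.

First, an upper bound for one algorithm does not tell the server what the clients are worth. That requires a lower bound that holds for every way of scheduling clients and spending their privacy budgets.

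Second, choosing a set may be the wrong kind of decision. Fast clients with skewed data and slow clients with representative data might achieve together what neither group achieves alone.

Third, time and money are shared among clients, whereas each privacy budget belongs to one client and cannot be replenished. It is unclear whether slow, accurate clients can compensate for fast clients with strict privacy demands.

We answer these questions for convex Lipschitz losses and synchronous Gaussian protocols, defined in Section II. All lower bounds assume high dimension and place no limit on the smoothness constant.

- *An area law:* The minimax error is determined up to absolute constants by one quantity $A$ that involves all four attributes, provided the reward covers eight uploads per client (Theorem 1). When attributes are known, this also determines the server's optimal cost up to constants (Corollary 1).
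- *Exact averages:* If the global loss is a known average of the local losses and the reward is unconstrained, a related formula is tight up to logarithms (Theorem 2).
- *Limits of client selection:* Every fixed client set can be quadratically worse than the optimum (Corollary 2). In our protocol class, slow clients can remove the bias of fast clients but not their privacy noise. If clients may receive different models in one iteration, the lower bound fails by a polynomial factor (Proposition 1).

Section II gives the model, Section III the main theorem, and Section IV its consequences and scope. Sections V and VI cover related work and conclude. Proofs are in the appendices.

## II. System Model

### A. Learning Task

The server outputs a model $\hat w$ in the ball $\mathcal W\subset\mathbb R^d$ of radius $r$ centered at the origin. The global loss is $F$, and client $k\in\{1,\dots,K\}$ has local loss $F_k$. For a known $\mu\ge0$, put $F^\mu(w)=F(w)+\frac\mu2\|w\|^2$. The *excess loss* is $F^\mu(\hat w)-\min_{\mathcal W}F^\mu$. Define
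$$\Phi(x)=\min\{rx,\ x^2/\mu\},$$
with $\Phi(x)=rx$ if $\mu=0$.

### B. Clients' Attributes

Client $k$ has non-IID degree $\lambda_k\in[0,2C]$, where $C$ is the clipping threshold. It has batch size $B_k$, cost $s_k\ge0$ per sample and response time $t_k>0$. Its privacy budget is $\rho_k$ in zero-concentrated DP (zCDP), which implies $(\rho_k+2\sqrt{\rho_k\ln(1/\delta)},\delta)$-DP [2]. As in [1], the server knows the attributes. Put
$$v_k=\frac{2dC^2}{B_k^2\rho_k},\qquad \|z\|_v=\Big(\sum_kv_kz_k^2\Big)^{1/2}.$$

A client that spends a *share* $\varphi\in(0,1]$ of its budget uploads its batch gradient plus independent noise $\mathcal N(0,\frac{v_k}{d\varphi}I_d)$. The sensitivity is $2C/B_k$, so this upload is $\varphi\rho_k$-zCDP, and these parameters add under composition [2]. As in [1], amplification by subsampling is not used.

*Assumption 1:* The losses $F,F_1,\dots,F_K$ are convex and differentiable on $\mathbb R^d$. Their gradients, and all per-record gradients, have norm at most $C$. Moreover, $\|\nabla F_k-\nabla F\|\le\lambda_k$ everywhere. Batch gradients are sampled independently, are unbiased, and have total variance at most $v_k$.

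The variance condition holds automatically if $B_k\rho_k\le2d$ or if the batch is the whole local dataset.

### C. Training Protocols

The server has a deadline $D$ and a total reward $R$.

*Definition 1:* In iteration $\tau$, a *protocol* chooses one model $w^\tau\in\mathbb R^d$, a nonempty set $S_\tau$ of clients and their shares $\varphi_{k\tau}$. It receives their uploads at $w^\tau$. All choices, including the stopping time and the output, may be randomized and may depend on all earlier uploads. For every sequence of uploads,
$$\sum_\tau\max_{k\in S_\tau}t_k\le D,\qquad\sum_\tau\sum_{k\in S_\tau}s_kB_k\le R,\qquad\sum_{\tau:\,k\in S_\tau}\varphi_{k\tau}\le1\ \text{ for all }k.\tag{1}$$

A *fixed-set protocol* uses one predetermined set in every iteration. Apart from its privacy accounting, the algorithm of [1] is a fixed-set protocol with equal shares.

Let $\mathcal E^*$ be the infimum over protocols of the worst-case expected excess loss under Assumption 1. Define the *burden* of client $k$ as
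$$u_k=\sqrt{\max\{t_k/D,\ s_kB_k/R\}}.$$
By (1), every protocol satisfies
$$\sum_\tau\max_{k\in S_\tau}u_k^2\le2.\tag{2}$$
Fix an integer $N\ge2$ with $N\ge D/t_k$ for all $k$. There are then at most $N$ iterations, and $u_k\ge N^{-1/2}$.

## III. Optimal Strategy for the Server

### A. The Area Law

In this section we assume $u_k\le1$, since other clients can never upload. For $z\in[0,\infty)^K$, define
$$b_z(u)=\int_0^C\Big(1-\sum_{k:\,\lambda_k\le\lambda,\ u_k\le u}z_k\Big)_+d\lambda,\qquad A=\min_{z\ge0}\Big\{\int_0^1b_z(u)\,du+\|z\|_v\Big\}.\tag{3}$$

*Theorem 1:* There are absolute constants $c_0,c_1,c_2>0$ such that, under Assumption 1:

1. If $R\ge8\sum_ks_kB_k$, then $\mathcal E^*\le c_2\Phi(A)$.
2. If $d\ge c_0N\ln^2N$, then $\mathcal E^*\ge c_1\Phi(A)$. This holds even for infinitely differentiable losses and exact batch gradients.

The two parts are proved in Appendices B and D.

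*Remark 1:* Place client $k$ at the point $(\lambda_k,u_k)$. It covers the quadrant
$$Q_k=\{(\lambda,u)\in[0,C]\times[0,1]:\lambda\ge\lambda_k,\ u\ge u_k\}$$
with thickness $z_k$. Then $A$ is the uncovered area of the rectangle plus the noise incurred by the covering. As all $v_k\to0$, it tends to the area under the Pareto front of the points. The number of iterations does not appear in the noise term.

*Remark 2:* The lines $\lambda=\lambda_k$ and $u=u_k$ cut the rectangle into $O(K^2)$ cells, so (3) is a finite convex program. Write $(1-Z)_+=\max_{0\le\theta\le1}\theta(1-Z)$ on each cell. The minimax theorem gives
$$A=\max\Big\{\iint\theta\ :\ 0\le\theta\le1,\ \sum_k\frac{\theta(Q_k)^2}{v_k}\le1\Big\},\tag{4}$$
where $\theta(Q_k)$ is the integral of $\theta$ over $Q_k$. At an optimum with $z\ne0$, the optimality conditions give $z_k\propto B_k^2\rho_k\,\theta(Q_k)$. The factor $\theta(Q_k)$ plays the role of the discrimination parameters in [1], but it depends on which other clients are present.

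### B. An Optimal Protocol

A *deck* is a list of *cards* $c_1,\dots,c_n\in\mathbb R^K$. The *load* of a card with support $S$ is
$$\max_{k\in S}t_k/D+\sum_{k\in S}s_kB_k/R,$$
and a zero card has load zero. Put $G_i=\sum_kc_{ik}\nabla F_k$ and $L_k=\sum_i|c_{ik}|$.

**Algorithm 1: Training With a Deck**

**Input:** a deck and numbers $\sigma>0$, $\beta\ge0$.

1. Append zero cards until $n\ge\max\{1,\mu^2r^2/\sigma^2\}$.
2. Draw $i_1,\dots,i_n$ independently and uniformly. Redraw the whole sequence until its total load is at most 1.
3. Set $w^1=0$. For $\tau=1,\dots,n$, let $i=i_\tau$, and suppose that this is the $\ell$th draw of $i$.
   - Each client $k$ in the support of $c_i$ uploads $y_k$ at $w^\tau$, with share $|c_{ik}|/(\ell(\ell+1)L_k)$.
   - Set $g^\tau=n\sum_kc_{ik}y_k+\mu w^\tau$ and $w^{\tau+1}=\Pi_{\mathcal W}(w^\tau-\eta_\tau g^\tau)$.
4. If $\mu r\le\sigma+\beta$, use $\eta_\tau=r/(2n\sigma)$ and return the average of $w^1,\dots,w^n$. Otherwise use $\eta_\tau=4/(\mu(\tau+1))$ and weight $w^\tau$ in proportion to $\tau$.

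*Lemma 1:* Suppose that the deck has total load at most $1/2$ and that, everywhere,
$$\Big\|\nabla F-\sum_iG_i\Big\|\le\beta,\qquad\sum_i\|G_i\|^2+14\|L\|_v^2\le\sigma^2.$$
Then Algorithm 1 satisfies (1), is $\rho_k$-zCDP for each client $k$, and has expected excess loss at most $32\Phi(\sigma+\beta)$.

The proof is in Appendix A. The optimal deck moves along the Pareto front, at least halving the bias at each level. Its cards are differences between the gradients of consecutive levels. These differences are small, so slow clients are needed only rarely.

### C. A Lower Bound for All Protocols

The hard loss is a sum of components at different scales. A client may be unable to help with a component because it does not see it, is too slow, or adds too much noise. The next lemma accounts for all three reasons together.

*Lemma 2:* Let $j$ range over a finite nonempty set. Let $g_j>0$ and $a_{jk}\ge0$, and let the $U_j\in[\frac1{4\sqrt N},1]$ be distinct powers of $1/2$. Suppose
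$$\sum_k\frac1{v_k}\Big(\sum_{j:\,U_j>u_k}U_ja_{jk}\Big)^2\le1,\tag{5}$$
and put $H=\sum_jg_jU_j$. If $d\ge c_0N\ln^2N$, then for every protocol there are convex, infinitely differentiable, 1-Lipschitz functions $f_j$ such that
$$F=\sum_jg_jf_j,\qquad F_k=\sum_ja_{jk}f_j$$
cause expected excess loss $\Omega(\Phi(H))$. Every record of client $k$ carries the loss $F_k$. The lemma also allows clients with $u_k>1$.

The proof is in Appendix C.

### D. The Server's Cost

A *plan* specifies recruited clients with $t_k\le D$, batch sizes $B$ from a given family satisfying Assumption 1, a reward $R\ge\sum_ks_kB_k$, a protocol and a payment rule. The payment rule is arbitrary, except that on every run it pays at most $R$ and covers each client's data usage cost. For weights $\gamma_1,\gamma_2>0$, the plan costs $\gamma_1$ times its worst-case expected excess loss, plus $\gamma_2R$.

*Corollary 1:* If attributes are known and $d\ge c_0N\ln^2N$, the least cost of a plan is within absolute constant factors of
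$$\inf\Big\{\gamma_1\Phi(A(B,R))+\gamma_2R\ :\ R\ge\sum_ks_kB_k\Big\},$$
where the infimum is over recruited sets, batch sizes and rewards.

*Proof:* Every permitted payment rule forces the reward constraint in (1), so part 2 of Theorem 1 applies. Conversely, use reward $8R$ and reimburse costs. Since $A$ is nonincreasing in $R$, part 1 applies. ∎

## IV. Discussion on Client Selection and Differential Privacy

### A. When the Global Loss Is the Clients' Average

Assumption 1 allows $F$ to describe a population larger than the recruited clients. Suppose now that $F=\sum_k\pi_kF_k$ for a known probability vector $\pi$, as in [1]. Biases can then cancel. We take $s_k=0$ and allow $u_k>1$. For $p\in\mathbb R^K$, define
$$b^\circ(p)=\min_{c\in\mathbb R}\sum_k|p_k-c\pi_k|\lambda_k+C\Big|1-\sum_kp_k\Big|,$$
$$e(U)=\min\{Ub^\circ(p)+\|p\|_v\ :\ p_k=0\text{ whenever }u_k\ge U\}.$$
Let $J=\lceil\log_2(2\sqrt N)\rceil$ and $A^\circ=\max_{0\le j\le J}e(2^{-j})$.

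*Theorem 2:* Under Assumption 1, with $F=\sum_k\pi_kF_k$ and all $s_k=0$, the minimax excess loss is $O(\Phi(A^\circ\ln N))$. If $d\ge c_0N\ln^2N$, it is also $\Omega(\Phi(A^\circ))$.

The proof is in Appendix E.

### B. The Cost of Fixing the Client Set

For $0<\delta\le1/2$, consider two clients with $s_1=s_2=0$ and
$$(\lambda_1,t_1)=(\delta C,\ \delta^4D),\qquad(\lambda_2,t_2)=(2\delta^2C,\ \delta^2D),\qquad v_2\le\delta^4C^2.\tag{6}$$

*Corollary 2:* Suppose Assumption 1 holds.

1. In (6), $A=\Theta(\delta^2C+\min\{\sqrt{v_1},\delta C\})$. Thus excess loss $O(\Phi(\delta^2C))$ is attainable if $v_1\le\delta^4C^2$.
2. In (6), if $d\ge c_0N\ln^2N$, every fixed-set protocol has worst-case excess loss $\Omega(\Phi(\delta C))$. This holds even when $F=\delta F_1+(1-\delta)F_2$.
3. For every federation with all $s_k=0$ and $u_k\le1$, some fixed-set protocol attains $O(\Phi(\sqrt{AC}))$. Hence the quadratic gap is the largest possible in that setting.

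The proof is in Appendix E.

*Remark 3:* In (6), the slow client removes the fast client's bias $\delta C$. It cannot remove the fast client's noise $\sqrt{v_1}$, which enters $A$ in full until the fast client becomes useless. Each client in such a collaboration needs a privacy budget adequate for the final accuracy.

### C. Several Models in One Iteration

Remark 3 depends on the broadcast structure of Definition 1.

*Proposition 1:* Let $C=r=1$ and $\mu=0$. For each integer $q\ge1$ and each $d$, there are $2q$ clients with $\lambda_k=s_k=0$, exact batch gradients and $A\ge q^{-3/2}/\sqrt2$ for which the following holds. If the server may send different models to the clients selected in an iteration, it can satisfy (1) and attain expected excess loss at most $10q^{-2}$.

The proof is in Appendix F. It uses the fast clients' privacy noise as randomized smoothing.

## V. Related Work

*Incentives in FL With DP:* The model and its four attributes come from [1]. Recent work studies Stackelberg incentives for data volume and noise [3], and client selection under heterogeneous privacy [4], [5]. Our results supply a lower bound against which training and selection rules in the class of Definition 1 can be measured.

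*Limits of Private Optimization:* Lowy and Razaviyayn [6] and Gao et al. [7] establish optimal rates for FL without a trusted server, without modeling unequal response times. Menart and Nikolov [8] study gradient complexity for private oracles more general than ours. Their idea that each hidden gradient must be learned in most coordinates also underlies Lemma 2. The maximum of linear forms is the classical hard function of Nemirovski and Yudin [9]. Lemma 2 treats many scales and many separate privacy budgets together.

*Stragglers and Biased Gradients:* Tyurin and Richtárik [10] find optimal time complexities without privacy. Tyurin [11] shows that similarity between clients does not improve them when the target error is sufficiently small. Our formula also covers errors comparable to the clients' dissimilarities. Telescoping across accuracy levels is the multilevel Monte Carlo method [12], used for optimization in [13], [14]. The new ingredients here are the choice of levels by (3), the allocation of privacy and reward across them, and the matching lower bound. Appendix A uses the averaging scheme of [15]. Appendix F combines randomized smoothing [16] with anytime online-to-batch conversion [17].

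## VI. Conclusion

For convex Lipschitz losses in high dimension, we have characterized what heterogeneous clients can deliver under synchronous Gaussian protocols. Their value depends on the whole Pareto front, and fixing a client set can lose a polynomial factor. Our hard losses have a very large smoothness constant, so the optimal error for a prescribed smoothness constant remains open. So do the optimal errors for non-Gaussian mechanisms and for protocols that send several models per iteration.

## Appendix A: Proof of Lemma 1

Client $k$ spends at most
$$\sum_i\sum_{\ell\ge1}\frac{|c_{ik}|}{\ell(\ell+1)L_k}=1$$
of its budget. The shares do not depend on the data, so composition gives $\rho_k$-zCDP. Total load at most 1 implies the other two constraints in (1).

An unconditioned sequence of draws has expected load at most $1/2$, so it is accepted with probability at least $1/2$. Excess loss is nonnegative. It therefore suffices to prove the bound $16\Phi(\sigma+\beta)$ for the unconditioned process.

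Given the past, $g^\tau$ has mean $\sum_iG_i(w^\tau)+\mu w^\tau$. An upload with share $\varphi$ has total variance at most $2v_k/\varphi$. The number $X$ of earlier draws of any card is binomial with mean at most 1, so $\mathbb E(X+1)(X+2)\le7$. Hence
$$\mathbb E\|g^\tau-\mu w^\tau\|^2\le n\Big(\mathbb E\sum_i\|G_i(w^\tau)\|^2+14\sum_{i,k}|c_{ik}|v_kL_k\Big)\le n\sigma^2.$$
By step 1, $\mathbb E\|g^\tau\|^2\le4n\sigma^2$.

Let $w^*$ minimize $F^\mu$ on $\mathcal W$. Write $d_\tau=\mathbb E\|w^\tau-w^*\|^2$ and $e_\tau=\mathbb EF^\mu(w^\tau)-F^\mu(w^*)$. Expanding the projected step gives
$$e_\tau\le\frac{d_\tau-d_{\tau+1}}{2\eta_\tau}+2\eta_\tau n\sigma^2+\beta\sqrt{d_\tau}-\frac\mu2d_\tau.$$

If $\mu r\le\sigma+\beta$, use $\sqrt{d_\tau}\le2r$ and $d_1\le r^2$. Averaging gives the bound $2r(\sigma+\beta)$.

Otherwise, use $\beta\sqrt{d_\tau}\le\beta^2/\mu+\mu d_\tau/4$ and multiply by $\tau$. The distance terms become
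$$\frac\mu8\big[\tau(\tau-1)d_\tau-\tau(\tau+1)d_{\tau+1}\big]$$
and telescope. The weighted average has excess loss at most $(16\sigma^2+\beta^2)/\mu$. ∎

## Appendix B: Proof of Theorem 1, Part 1

*1) Weights.* Let $z$ attain (3), and write $b=b_z$. Discard clients with $\lambda_k\ge C$, and order the rest by increasing $\lambda_k$. Add a dummy client 0 with gradient zero, $\lambda_0=C$, and no noise or cost.

For each $u$, build a probability vector $p(u)$ as follows. Visit the clients with $u_k\le u$ in order, giving each up to $z_k$ until the total is 1. Give any remainder to client 0.

For $\lambda<C$, the mass on clients with $\lambda_k>\lambda$ equals the integrand in (3). Therefore
$$\sum_{k\ge0}p_k(u)\lambda_k=b(u).$$
For $k\ge1$, the weight $p_k(u)$ is zero before $u_k$ and nonincreasing afterwards. For each $u$, at most one real client is *partial*, meaning $0<p_k(u)<z_k$.

*2) Levels.* The function $b$ is a nonincreasing, right-continuous step function. Start from $U_0=0$ and $b_0=C$, and define
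$$U_j=\min\{u\le1:b(u)\le b_{j-1}/2\},\qquad b_j=b(U_j).$$
Stop at the first index $I$ for which $b_I=0$ or no next level exists. Since $b\ge b_{j-1}/2$ on $[U_{j-1},U_j)$ and $b\ge b_I/2$ on $[U_I,1]$,
$$2A\ge\sum_{j=1}^I(U_j-U_{j-1})b_{j-1}+(1-U_I)b_I=\sum_{j=1}^IU_j(b_{j-1}-b_j)+b_I.$$
Consequently,
$$\sum_jU_jb_{j-1}\le4A,\qquad b_I\le2A.\tag{7}$$

Put $n_j=\lfloor b_{j-1}/(80AU_j)\rfloor$. This sequence is nonincreasing. Keep the levels $1,\dots,I'$ with $n_j\ge1$. Then $b_{I'}\le80A$, by (7) if $I'=I$, and by $n_{I'+1}=0$ otherwise.

*3) Cards.* The vector $\Delta_j=p(U_j)-p(U_{j-1})$ has sum zero. Lay its positive entries end to end on an interval. Lay the absolute values of its negative entries on the same interval. Each point then belongs to two clients. Let $f$ at that point be the sum of their non-IID degrees, so that
$$\int f\le b_j+b_{j-1}\le\tfrac32b_{j-1}.$$

Cut the interval into $n_j$ consecutive pieces with equal integrals of $f$. Each piece defines a card, whose entries are the signed lengths of the clients' overlaps with it. A card has sum zero, so
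$$\|G_i\|=\Big\|\sum_{k\ge0}c_{ik}(\nabla F_k-\nabla F)\Big\|\le\frac{3b_{j-1}}{2n_j}.$$

Delete the dummy coordinate. The cards sum to the real coordinates of $p(U_{I'})$, so we may take $\beta=80A$. Each weight rises once and then decreases, so $L_k\le2z_k$. Using $n_j\ge b_{j-1}/(160AU_j)$ and (7),
$$\sum_i\|G_i\|^2+14\|L\|_v^2\le360A\sum_jU_jb_{j-1}+56A^2\le(39A)^2.$$

*4) Load.* Every client at level $j$ has $u_k\le U_j$. The time part of this level's load is therefore at most $n_jU_j^2$.

For the payment part, count each client in the support of $\Delta_j$ once. The cuts create at most $2n_j$ further appearances, with load at most $2n_jU_j^2$. At most two clients in the support are partial at $U_{j-1}$ or $U_j$, and they contribute at most $2U_j^2$. Every other client in the support moves from $0$ to $z_k$ or from $z_k$ to $0$. This happens at most twice per client over all levels.

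The total load is thus at most
$$5\sum_jn_jU_j^2+\frac2R\sum_ks_kB_k\le\frac14+\frac14.$$
Lemma 1 applies with $\sigma=39A$ and $\beta=80A$. ∎

## Appendix C: Proof of Lemma 2

Set $\epsilon=2^{-12}$ and $M=12/\epsilon$. Define
$$m_j=\Big\lceil\frac{Mg_j}{HU_j}\Big\rceil,\qquad\omega_j=\frac{g_j}{m_j}\le\frac{HU_j}M,\qquad W^2=\sum_jm_j\omega_j^2.$$
Scales with $g_j<HU_j/M$ contribute at most $4H/(3M)\le H/2$ to $\sum_jg_jU_j$. Every other scale has $m_j\omega_j^2\ge Hg_jU_j/(2M)$. Hence
$$W^2\ge H^2/(4M).\tag{8}$$
There are $O(\ln N)$ scales, and $m_j\le1+M/U_j^2=O(N)$.

Draw independent vectors $V_{ji}\sim\mathcal N(0,I_d/d)$ for $i\le m_j$, and put
$$Y=\sum_{j,i}\omega_jV_{ji},\qquad\bar F(w)=\frac12\sum_jg_j\max_i\langle V_{ji},w\rangle\ge\frac12\langle Y,w\rangle.$$
We show that no protocol aligns its output with $-Y$, although $\bar F$ decreases in that direction.

*1) Scripted runs.* A *script* specifies an index $i_{\tau j}\le m_j$ for every $\tau\le N$ and every $j$. In its run, client $k$ uploads
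$$\frac12\sum_ja_{jk}V_{j,i_{\tau j}}$$
plus the prescribed noise, regardless of $w^\tau$. All runs use the same $V$, the same server randomness and the same underlying standard Gaussian noises. There are $\exp(O(N\ln^2N))$ scripts.

*2) A scripted run learns little about $Y$.* Fix a script. In iteration $\tau$, also *expose* $V_{j,i_{\tau j}}$ for every $j$ with $U_j\le\max_{k\in S_\tau}u_k$. The history consists of the server's randomness, the uploads and the exposed vectors.

Each observation is linear in $V$, with coefficients and noise variance determined by the earlier history. The posterior is therefore Gaussian, with $d$ independent coordinates that share one covariance matrix. At the end, the precision matrix of the unexposed vectors is $d(I+\Lambda)$, where
$$\Lambda=\sum_\tau\sum_{k\in S_\tau}\frac{\varphi_{k\tau}}{v_k}\alpha_{k\tau}\alpha_{k\tau}^\top.$$
Here $\alpha_{k\tau}$ is the upload's coefficient vector, restricted to the vectors that are never exposed.

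Split the coefficient vector of $Y$ into its exposed part $\omega^{\rm e}$ and its unexposed part $\omega^{\rm u}$. Since the $U_j$ are distinct powers of $1/2$, (2) gives
$$\|\omega^{\rm e}\|^2\le\frac{H^2}{M^2}\sum_\tau\frac43\max_{k\in S_\tau}u_k^2\le\frac{8H^2}{3M^2}.$$
Only scales with $U_j>u_k$ occur in $\alpha_{k\tau}$. Therefore (5) and the share constraint give
$$(\omega^{\rm u})^\top\Lambda\omega^{\rm u}\le\frac{H^2}{4M^2}.$$

Each coordinate of $Y$ has prior variance $W^2/d$. By $(I+\Lambda)^{-1}\succeq I-\Lambda$ and (8), its variance decreases during the run by at most
$$\frac{3H^2}{M^2d}\le\frac{\epsilon W^2}d.$$

Let $\hat Y$ be the final posterior mean. It is the endpoint of a martingale that starts at zero and has conditionally isotropic Gaussian increments. Their variances per coordinate sum to at most $\epsilon W^2/d$ on every run. For any fixed unit vector $e$, the exponential martingale bound gives
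$$\Pr\big(\langle e,\hat Y\rangle>3\sqrt\epsilon\,W\big)\le\exp(-9d/2).$$
A $1/2$-net of the sphere with at most $5^d$ points shows that $\|\hat Y\|\le6\sqrt\epsilon\,W$, except with probability $\exp(-2d)$.

Given the history, $\langle Y-\hat Y,\hat w\rangle$ is a centered Gaussian with variance at most $W^2\|\hat w\|^2/d$. It is at least $-2\sqrt\epsilon\,W\|\hat w\|$, except with probability $\exp(-2\epsilon d)$.

Take a union bound over scripts. For large enough $c_0$, with probability at least $0.9$, the output of every scripted run satisfies
$$\bar F(\hat w)\ge\tfrac12\langle Y,\hat w\rangle\ge-4\sqrt\epsilon\,W\|\hat w\|=-W\|\hat w\|/16.\tag{9}$$

*3) A good direction exists.* Write $V_{ji}=\omega_jY/W^2+V'_{ji}$. The vector $V'_{ji}$ is independent of $Y$ and is centered Gaussian with covariance at most $I_d/d$. Let $e=Y/\|Y\|$.

With probability at least $0.9$, we have $\|Y\|\ge3W/4$, all $\|V_{ji}\|\le2$, and all $|\langle V'_{ji},e\rangle|=O(\sqrt{\ln N/d})$. Also,
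$$\sum_jg_j\omega_j=W^2,\qquad\sum_jg_j\le4\sqrt N\,H=O(\sqrt N\,W).$$
For large enough $c_0$, it follows that
$$2\bar F(-e)\le-\|Y\|+O\big(W\sqrt{N\ln N/d}\big)\le-W/2.$$

Let $x=\min\{r,W/(4\mu)\}$. The regularized loss at $-xe$ is at most $-Wx/4+\mu x^2/2\le-Wx/8$. By (9), the regularized loss at $\hat w$ is at least
$$\min_{0\le y\le r}\big(-Wy/16+\mu y^2/2\big)\ge-Wx/16.$$
The excess loss for $\bar F$ is thus at least $Wx/16\ge\Phi(W)/64$.

*4) The real run follows a script.* Draw offsets $o_{ji}$ uniformly from $[0,\eta]$, independently of everything else. Let $\xi$ have a smooth density supported in $[-h,h]^{m_j}$, where $h\le\eta$. Define
$$f_j(w)=\tfrac12\,\mathbb E_\xi\max_i\big(\langle V_{ji},w\rangle+o_{ji}+\xi_i\big).$$
This function is convex and infinitely differentiable. It is 1-Lipschitz when all $\|V_{ji}\|\le2$. Choose $\eta$ so small that $|F-\bar F|\le\Phi(W)/256$ everywhere.

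If one of the numbers $\langle V_{ji},w\rangle+o_{ji}$ exceeds all others of its scale by more than $2h$, then $\nabla f_j(w)=V_{ji}/2$ for that index. Scripted runs do not depend on the offsets. At a given query of a given script, two specified numbers are therefore within $2h$ with probability at most $4h/\eta$.

There are finitely many scripts, iterations and pairs. For small enough $h$, no such near-tie occurs with probability at least $0.9$. On this event, induction on $\tau$ shows that the real run coincides with the run of some script.

With probability at least $0.7$, the $f_j$ are therefore 1-Lipschitz and the real excess loss is at least $\Phi(W)/128$. Averaging over $V$ and the offsets gives a fixed admissible choice with expected excess loss $\Omega(\Phi(W))$. Inequality (8) completes the proof. ∎

## Appendix D: Proof of Theorem 1, Part 2

Let $\theta$ attain (4). We may assume $\theta=1$ wherever $u<N^{-1/2}$, because that region meets no $Q_k$.

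For $j\ge1$, put $\ell_j=2^{-j}C$. Write the mass of $\theta$ on the strip $(\ell_j,2\ell_j]\times[0,1]$ as $\ell_jy_j$. Then $N^{-1/2}\le y_j\le1$ and $\sum_j\ell_jy_j=A$.

Let $U_j$ be the power of $1/2$ in $(y_j/4,y_j/2]$. Among indices with the same $U_j$, keep only the smallest. Finitely many indices remain, and they retain at least half of $\sum_j\ell_jU_j$. For these indices, set
$$g_j=\ell_j/2,\qquad a_{jk}=g_j\mathbf 1\{\lambda_k\le\ell_j\}.$$
Then $H\ge A/16$.

If $\lambda_k\le\ell_j$ and $u_k<U_j$, the part of strip $j$ inside $Q_k$ has $\theta$-mass at least
$$\ell_j(y_j-u_k)\ge\ell_jU_j\ge U_ja_{jk}.$$
Thus $\sum_{j:U_j>u_k}U_ja_{jk}\le\theta(Q_k)$, and (5) follows from (4). Finally,
$$\sum_ja_{jk}\le\sum_jg_j\le C,\qquad\sum_j|a_{jk}-g_j|\le\sum_{\ell_j<\lambda_k}\ell_j/2\le\lambda_k.$$
The losses supplied by Lemma 2 therefore satisfy Assumption 1. ∎

## Appendix E: Proofs of Theorem 2 and Corollary 2

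*Upper bound in Theorem 2.* For every $c$,
$$\sum_kp_k\nabla F_k-\nabla F=\sum_k(p_k-c\pi_k)(\nabla F_k-\nabla F)+\Big(\sum_kp_k-1\Big)\nabla F.$$
The norm of the left side is therefore at most $b^\circ(p)$.

Let $U_j=2^{j-J}$ for $0\le j\le J$, and let $p^j$ attain $e(U_j)$. Then $p^0=0$, $b^\circ(p^j)\le A^\circ/U_j$ and $\|p^j\|_v\le A^\circ$.

For $j\ge1$, put $n_j=\lfloor1/(2JU_j^2)\rfloor$. Whenever $n_j\ge1$, include $n_j$ copies of the card $(p^j-p^{j-1})/n_j$. The total load is at most $1/2$, and
$$\sum_i\|G_i\|^2\le\sum_{j:\,n_j\ge1}\frac{(3A^\circ/U_j)^2}{n_j}\le36J^2(A^\circ)^2,\qquad\|L\|_v\le2JA^\circ.$$
The cards sum to $p^{j'}$, where $j'$ is the last included level, or 0 if there is none. Since $n_{j'+1}=0$, the bias is at most $A^\circ/U_{j'}\le2\sqrt{2J}\,A^\circ$. Lemma 1 gives the claim.

*Lower bound in Theorem 2.* Let $\mathcal P$ be the set of pairs $(g,a)\in\mathbb R\times\mathbb R^K$ with
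$$|g|\le C,\qquad|a_k-g|\le\lambda_k,\qquad\sum_k\pi_ka_k=g.$$
Linear programming duality gives $b^\circ(p)=\max_{\mathcal P}(g-\langle p,a\rangle)$. The minimax theorem then gives
$$e(U)=\max\Big\{Ug\ :\ (g,a)\in\mathcal P,\ \sum_{k:\,u_k<U}U^2a_k^2/v_k\le1\Big\}.\tag{10}$$

Choose $U,g,a$ attaining $A^\circ>0$. Consider the vectors $a_k^-=(g-\lambda_k)_+$ and $a_k^+=(a_k)_+$. Both have entries in $[0,|a_k|]$ that are within $\lambda_k$ of $g$. Moreover,
$$\langle\pi,a^-\rangle\le g\le\langle\pi,a^+\rangle.$$
Some convex combination $a'$ of them thus satisfies $\langle\pi,a'\rangle=g$ and remains feasible in (10). Its entries lie in $[0,3C]$.

Apply Lemma 2 with the single scale $(g/3,a'/3,U)$. The resulting losses satisfy Assumption 1 and $F=\sum_k\pi_kF_k$, and $H=A^\circ/3$. ∎

*Corollary 2, part 1.* Here $u_1=\delta^2$ and $u_2=\delta$. The choices $z=(1,1)$ and $z=(0,1)$ give the upper bound on $A$. The region $u<\delta^2$ gives $A\ge\delta^2C$. If $z_1\ge1/2$, the noise term is at least $\sqrt{v_1}/2$. Otherwise the region $u<\delta$ contributes at least $\delta C/2$.

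*Part 2.* Take $\pi=(\delta,1-\delta)$. A fixed set containing client 2 remains feasible if we raise $t_1$ to $t_2$. In that federation, $e(U)=UC$ for $U\le\delta$, so $A^\circ\ge\delta C/2$.

The fixed set $\{1\}$ remains feasible if we raise $t_2$ above $D$. Taking $g=\delta C$ and $a=(0,\delta C/(1-\delta))$ in (10) gives $e(1)\ge\delta C$. Theorem 2 applies in both cases.

*Part 3.* Let $U=\sqrt{A/C}\le1$ and $n=\lfloor1/(2U^2)\rfloor$. If $n=0$, then $A>C/2$, and the output $\hat w=0$ suffices. Otherwise use $n$ copies of $p(U)/n$ from Appendix B. These cards have one common support and total load at most $1/2$. Their bias is at most $b(U)\le A/U$, while $\sum_i\|G_i\|^2\le C^2/n$ and $\|L\|_v\le A$. Lemma 1 gives $O(\Phi(\sqrt{AC}))$. ∎

## Appendix F: Proof of Proposition 1

Let $m=q^4$. There are $q$ fast clients with $t_k=D/(2m)$ and $v_k=q$. There are $q$ slow clients with $t_k=D/(2q^3)$ and sufficiently small $v_k$.

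If the fast clients have total weight $Z$ in (3), its objective is at least $(1-Z)_+(2q^3)^{-1/2}+Z$. This proves the bound on $A$.

*1) An ideal process.* Put $\tilde F=F+\operatorname{dist}(\cdot,\mathcal W)$. It is convex and 2-Lipschitz, and $F(\Pi_{\mathcal W}w)\le\tilde F(w)$. Let $\eta=m^{-3/2}$, $\zeta_1=0$ and $T_\tau=\tau(\tau+1)/2$. For $\tau\le m$, define
$$x_\tau=\frac1{T_\tau}\sum_{s\le\tau}s\zeta_s,\qquad w^\tau=x_\tau+\xi_\tau,\qquad\zeta_{\tau+1}=\zeta_\tau-\eta\tau g_\tau.$$
Here the $\xi_\tau\sim\mathcal N(0,\frac4{md}I_d)$ are independent. The vector $g_\tau$ is $\nabla F(w^\tau)$ plus a known subgradient of the distance function at $w^\tau$.

Given the past, $g_\tau$ is unbiased for $\nabla G(x_\tau)$, where $G(x)=\mathbb E\tilde F(x+\xi_1)$. Convexity gives
$$T_\tau\big(G(x_\tau)-G(w^*)\big)-T_{\tau-1}\big(G(x_{\tau-1})-G(w^*)\big)\le\tau\langle\nabla G(x_\tau),\zeta_\tau-w^*\rangle.$$
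Expanding $\|\zeta_{\tau+1}-w^*\|^2$ bounds the expected sum of the right sides by
$$\frac1{2\eta}+2\eta\sum_{\tau\le m}\tau^2\le\frac52m^{3/2}.$$
Hence
$$\mathbb EF(\Pi_{\mathcal W}w^m)\le\mathbb EG(x_m)\le G(w^*)+5/\sqrt m\le F(w^*)+9/\sqrt m.$$

*2) Implementation.* Divide the steps into $q^3$ blocks of length $q$. After each block, the slow clients evaluate its $q$ query points in one iteration, each with share $q^{-3}$. First suppose that these uploads are exact.

To form $w^\tau$, the server then lacks only the gradients at earlier points of the current block. The coefficient of such a gradient $g_s$ in $x_\tau$ has magnitude
$$\eta s\,\frac{T_\tau-T_s}{T_\tau}\le2\eta(\tau-s)\le2\eta q.$$
In one fast iteration, the server requests a fresh upload of each missing gradient from a different fast client, with share $1/m$. Its estimate of $x_\tau$ has fresh isotropic Gaussian error with total variance at most
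$$q\,(2\eta q)^2\,qm=4/m.$$
The server adds independent Gaussian noise to make the total variance exactly $4/m$. The result has the conditional law required of $w^\tau$. Fast and slow iterations each take total time at most $D/2$, and all share constraints hold.

Finally, restore the slow clients' noise. It shifts the conditional mean of each $w^\tau$ by a Gaussian vector whose law does not depend on the losses and which tends to zero with their $v_k$. The law of $(w^1,\dots,w^m)$ therefore converges in total variation to the ideal law, uniformly over the losses. Excess loss is at most 2, so sufficiently small $v_k$ give the bound $10/\sqrt m$. ∎
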